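# Sharp Tolerances for Infeasibility Detection in the Alternating Direction Method of Multipliers for Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine when the infeasibility test of Raghunathan and Di Cairano for the alternating direction method of multipliers (ADMM) can be trusted. The test stops when the primal iterates stall and the multiplier aligns with the residual. For quadratic programs (QPs) with equalities $Ay=b$, bounds and a positive definite reduced Hessian, we show the following. (i) Checked at one iteration, the test can be wrong however small its tolerances are. (ii) Checked at two consecutive iterations, it is governed by an angle $\theta(A)$ that depends on $A$ alone. It is never wrong if its angle tolerance lies below $\theta(A)$ by a margin that vanishes with the stall tolerance. Above $\theta(A)$, suitable feasible data fool it for arbitrarily many iterations, for every Hessian and step size. (iii) A projected test has exactly the threshold $\theta(A)$, and on a family of infeasible QPs no correct rule without access to the bounds stops sooner.

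We then consider model predictive control of a stabilizable, exponentially unstable plant with positive definite weights and input bounds only, so that every QP is feasible. From a cold start and with a small optimality tolerance, each state outside the closed null controllable region is reported infeasible once the horizon exceeds a multiple of $\log(1/\epsilon)$, where $\epsilon$ is the test tolerance. This order is sharp for plants with rational data.

## I. INTRODUCTION

We are concerned with the QP

$$\min_y\ f(y):=\tfrac12y^TQy+q^Ty\quad\text{s.t.}\quad Ay=b,\quad y\in\mathcal Y, \tag{1}$$

where $Q\succeq0$, $A\in\mathbb R^{m\times n}$ with $1\le m<n$, and $\mathcal Y$ is a box. The bounds on a variable may be infinite or equal.

Eckstein and Bertsekas [3] showed that Douglas–Rachford iterates are unbounded when there is no fixed point. Raghunathan and Di Cairano [1], [2] described the divergence of ADMM on infeasible instances of (1). From this description they derived a termination test based on the angle between the multiplier and the residual. Later work extracts Farkas certificates from differences of iterates [4]–[6], treats general convex functions [7], and gives rates for approaching the certificate [6], [8].

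These results say that a test is eventually passed when the problem is infeasible. A user needs the converse, and at a positive tolerance. The standard converse is the approximate Farkas lemma [9], which only excludes feasible points of bounded norm. Feasible problems are also known to have long plateaus inherited from nearby problems [10].

In this paper we find the tolerances at which the test of [1] proves infeasibility outright. The threshold is $\theta(A)=\arcsin(1/\bar\chi(A))$, where $\bar\chi$ is the condition measure of [11], [12]. Sufficiency rests on a proximity argument in the tradition of Hoffman [13], as used in [14] to obtain exact conclusions from approximate solutions. Necessity rests on explicit ADMM trajectories that attain the threshold from a cold start. We also show that false alarms do not require contrived data, since they occur on an open set of states in standard model predictive control (MPC).

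Section II defines $\theta(A)$ and Section III recalls the algorithm and the test. Section IV establishes the threshold. Section V analyzes ADMM on nearly infeasible QPs, and Section VI applies the analysis to MPC. Section VII concludes.

*Notation:* Norms are Euclidean, and $\angle(a,b)\in[0,\pi]$ is the angle between nonzero vectors. As in [1], $\lambda\perp w\in\mathcal Y$ means that $w\in\mathcal Y$ and $\lambda^T(w'-w)\ge0$ for all $w'\in\mathcal Y$. For a box this inequality holds coordinate by coordinate. We write $\Delta a^k=a^k-a^{k-1}$, and $\circ$ is the componentwise product.

## II. BACKGROUND

The assumptions are those of [1] and are in force throughout.

*Assumption 1:* $\mathcal Y\neq\emptyset$.

*Assumption 2:* $A$ has full row rank.

*Assumption 3:* $Q$ is positive definite on the null space of $A$.

### A. Range and Null Spaces

Let $R$ and $Z$ be orthonormal bases of the range of $A^T$ and the null space of $A$. Fix $0<\mu\le L$ with $\mu I\preceq Z^TQZ\preceq LI$.

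### B. The Critical Angle

A *basis* is a set $J$ of $m$ indices whose columns form a nonsingular submatrix $A_J$. Define

$$\bar\chi(A)=\max_{J\text{ basis}}\|A_J^{-1}A\|,\qquad \theta=\theta(A)=\arcsin\frac1{\bar\chi(A)}\in(0,\pi/2].$$

Let $R_J$ consist of the rows of $R$ indexed by $J$. Since $A_J^{-1}A=(R_J^T)^{-1}R^T$,

$$\sin\theta=\min_{J\text{ basis}}\sigma_{\min}(R_J). \tag{2}$$

*Lemma 1:* Suppose (1) is feasible. Let $Ay=b$ and $\lambda\perp w\in\mathcal Y$, and set $e=RR^T(w-y)$. If $\lambda$ and $e$ are nonzero, then $\angle(\lambda,e)\ge\theta$.

*Proof:* Let $x$ be feasible and $z=x-w$. Then $\lambda\circ z\ge0$ and $RR^Tz=-e$. By Carathéodory's theorem for cones, we can multiply the entries of $z$ by nonnegative factors so that $R^Tz$ is unchanged and the support of $z$ indexes linearly independent rows of $R$. This preserves $\lambda\circ z\ge0$.

The support now lies in a basis, so (2) gives $\|e\|\ge\|z\|\sin\theta$. As $e$ is an orthogonal projection of $-z$, it follows that $\angle(e,-z)\le\pi/2-\theta$. On the other hand $\angle(\lambda,-z)\ge\pi/2$. The triangle inequality for angles gives the claim. ∎

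## III. ADMM ALGORITHM

### A. The Iteration

For a step size $\beta>0$, the algorithm of [1] is

$$\begin{aligned}y^{k+1}&=\arg\min\{f(y)+\tfrac\beta2\|y-w^k-\lambda^k\|^2:\ Ay=b\},\\ w^{k+1}&=\mathbb P_{\mathcal Y}(y^{k+1}-\lambda^k),\\ \lambda^{k+1}&=\lambda^k+w^{k+1}-y^{k+1}.\end{aligned}\tag{3}$$

The first step is an affine function of $w^k+\lambda^k$, with linear part $M=Z(Z^T(Q/\beta+I)Z)^{-1}Z^T$. A *cold start* is $w^0=\lambda^0=0$. Put

$$d^k=w^k-y^k=\Delta\lambda^k,\qquad v^k=y^{k+1}-\lambda^k=w^{k+1}-\lambda^{k+1}.$$

For $k\ge1$, the optimality conditions of the two subproblems are

$$Z^T\nabla f(y^k)/\beta=Z^T(\lambda^k-\Delta w^k),\qquad \lambda^k\perp w^k\in\mathcal Y. \tag{4}$$

Taking differences gives, for $k\ge2$,

$$Z^TQ\Delta y^k/\beta=Z^T(d^k-\Delta w^k+\Delta w^{k-1}),\qquad (d^k)^T\Delta w^k\le0. \tag{5}$$

### B. Termination Condition

The test of [1, eq. (34)] consists of four conditions:

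$$\max(\beta\|\Delta w^k\|,\|d^k\|)>\epsilon_o, \tag{6a}$$

$$\max(\|\Delta y^k\|,\beta\|\Delta w^k\|)\le\epsilon_r\max(\beta\|\Delta w^k\|,\|d^k\|), \tag{6b}$$

$$\angle(\lambda^k,d^k)\le\alpha:=\arccos(1-\epsilon_a), \tag{6c}$$

$$\lambda^k\circ d^k\ge0\quad\text{or}\quad\|\Delta v^k-\Delta v^{k-1}\|\le\epsilon_v\|v^k\|. \tag{6d}$$

Here $\epsilon_o,\epsilon_v\ge0$ and $0\le\epsilon_r,\epsilon_a<1$. When (6a) fails, the algorithm stops and reports optimality. When all four conditions hold we speak of an *alarm*, which is *false* if (1) is feasible. Note that $\Delta v^k-\Delta v^{k-1}=\Delta y^{k+1}-\Delta w^k$.

*Example 1:* Minimize $\frac12\|y\|^2+4y_1$ subject to $y_2=0$ and $y_1\ge-1$. Use a cold start and $\beta=1$, the step size recommended in [1]. All second coordinates vanish, and the first coordinates of $(y^k,w^k,\lambda^k)$ are $(-2,-1,1)$ for $k=1$ and $(-2,-1,2)$ for $k=2$. There is a false alarm at $k=2$ for every $\epsilon_o<1$, even with $\epsilon_r=\epsilon_a=\epsilon_v=0$.

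In the example $d^2$ lies in the null space of $A$. One repetition of the test rules this out. We call an alarm at iteration $k\ge3$ *confirmed* if there is also an alarm at $k-1$. Define $\varphi\in[0,\pi/2]$ by

$$\sin\varphi=\min\{1,\ (\epsilon_r/\beta)(L+3+1/\beta)\}.$$

*Lemma 2:* Suppose $\varphi<\pi/2$. At a confirmed alarm, $\angle(\lambda^k,RR^Td^k)\le\alpha+\varphi$.

*Proof:* Let $j\in\{k-1,k\}$. By (6a), (6b) and $\epsilon_r<1$, the maximum on the right of (6b) is $\|d^j\|>0$. Hence $\|\Delta y^j\|\le\epsilon_r\|d^j\|$ and $\|\Delta w^j\|\le\epsilon_r\|d^j\|/\beta$. In particular,

$$\|d^{k-1}\|=\|d^k-\Delta w^k+\Delta y^k\|\le(2+1/\beta)\|d^k\|.$$

Substituting these bounds in (5) gives $\|Z^Td^k\|\le\|d^k\|\sin\varphi$. Thus $\angle(d^k,RR^Td^k)\le\varphi$, and (6c) completes the proof. ∎

## IV. TOLERANCE THRESHOLD OF ADMM

We first construct a feasible and an infeasible QP whose iterates agree until the angle has decreased to exactly $\theta$.

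*Lemma 3:* Fix $A$ with $\theta<\pi/2$, and fix $Q$, $\beta$, $\epsilon_o$ and an integer $K\ge3$. There are data $q,b$, boxes $\mathcal Y'\subset\mathcal Y$, and vectors $y^*,w^*,p,d$ with

$$d=w^*-y^*\in\operatorname{range}(R),\quad \|d\|>\epsilon_o,\quad R^Tp=0,\quad\|p\|=K\|d\|\tan\theta,$$

such that the following hold.

(i) The QP with box $\mathcal Y$ is feasible, and the QP with box $\mathcal Y'$ is infeasible.

(ii) From a cold start, the iterates are

$$y^1=y^*-p,\qquad y^{k+1}=y^*,\qquad w^k=w^*,\qquad\lambda^k=p+kd. \tag{7}$$

This holds for $1\le k\le K$ with $\mathcal Y$, and for all $k\ge1$ with $\mathcal Y'$.

*Proof:* Let $J$ attain the minimum in (2), and let $I$ be its complement. Choose $\xi$ with $R_J^TR_J\xi=\xi\sin^2\theta$ and $\|\xi\|>\epsilon_o$. Put $d=R\xi$, and split $d=d_I+d_J$ according to the support. Then

$$R^Td_J=\xi\sin^2\theta,\quad R^Td_I=\xi\cos^2\theta,\quad\|d_J\|=\|d\|\sin\theta,\quad\|d_I\|=\|d\|\cos\theta.$$

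Consequently $p=K(d_I\tan^2\theta-d_J)$ satisfies $R^Tp=0$ and $\|p\|=K\|d\|\tan\theta$. Define

$$w^*=Qp/\beta,\qquad y^*=w^*-d,\qquad b=Ay^*,\qquad q=\beta p-Qy^*,$$

$$\mathcal Y=\{w:(d_I-d_J)\circ(w-w^*)\ge0\},\qquad\mathcal Y'=\{w\in\mathcal Y:w_i=w_i^*\ \text{for } i\in J\}.$$

Consider (i). The point $x=w^*-d_J/\sin^2\theta$ lies in $\mathcal Y$, and $R^T(x-y^*)=0$. So $x$ is feasible. Every $w\in\mathcal Y'$ has $d^T(w-w^*)\ge0$, whereas $Aw=b$ implies $d^T(w-w^*)=-\|d\|^2$. So the second QP is infeasible.

Consider (ii). For every $k$,

$$Z^T\big(\nabla f(y^*)/\beta+y^*-w^*-p-kd\big)=-(k+1)Z^Td=0.$$

The first step of (3) therefore maps $(w^*,p+kd)$ to $y^*$. Since $p$ lies in the null space of $A$, we have $M(w^*+p)=M(Q/\beta+I)p=p$. Comparing with the case $k=0$ shows that the first step maps $(0,0)$ to $y^*-p$. Next,

$$p+kd=(K\tan^2\theta+k)\,d_I-(K-k)\,d_J.$$

Hence $w^*-(p+kd)$ projects onto $w^*$, for $1\le k\le K$ in the case of $\mathcal Y$ and for all $k\ge1$ in the case of $\mathcal Y'$. By induction, $w^*-(p+kd)$ is exactly the point $y^k-\lambda^{k-1}$ that is projected in iteration $k$. This proves (7). ∎

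The first $K$ iterations are unchanged if $\mathcal Y$ is replaced by a smaller box containing $w^*$ and $x$. So the feasible QP can be given finite bounds. Since $p$ is orthogonal to $d$, the sequence (7) satisfies

$$RR^Td^k=d,\qquad\tan\angle(\lambda^k,d)=\frac Kk\tan\theta. \tag{8}$$

*Theorem 1:* Suppose Assumptions 1–3 hold.

(i) If $\alpha+\varphi<\theta(A)$, then a confirmed alarm proves that (1) is infeasible. This holds for all $q$, $b$, $\mathcal Y$ and all starting points.

(ii) If $\alpha>\theta(A)$, then for every $Q$, $\beta$, $\epsilon_o$ and $K\ge3$ there is a feasible QP with the following property. From a cold start, (6a) holds for $1\le k\le K$, and there is an alarm at every iteration with

$$\max\{3,\ K\tan\theta/\tan\alpha\}\le k\le K,$$

even if $\epsilon_r=\epsilon_v=0$.

*Proof:* Claim (i) follows from Lemma 2 and Lemma 1, whose hypotheses hold by (4).

For (ii), note that $\theta<\alpha<\pi/2$, and take the feasible QP of Lemma 3. We have $d^1=p+d$ and $d^k=d$ for $2\le k\le K$, which gives (6a). For $3\le k\le K$ the vectors $\Delta y^k$, $\Delta y^{k+1}$ and $\Delta w^k$ vanish, which gives (6b) and (6d). Condition (6c) follows from (8). ∎

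Above the threshold, therefore, no fixed number of confirmations repairs the test. The margin $\varphi$ can be removed by projecting the residual. Consider the single condition

$$\lambda^k\ne0,\qquad RR^Td^k\ne0,\qquad\angle(\lambda^k,RR^Td^k)<\theta(A). \tag{9}$$

Call a stopping rule *correct* if it never declares a feasible QP infeasible.

*Theorem 2:* Suppose Assumptions 1–3 hold.

(i) Rule (9) is correct from any starting point. On an infeasible QP with a cold start, (9) holds for all large $k$.

(ii) Let $\theta(A)<\pi/2$, and fix any $Q$ and $\beta$. Rule (9) ceases to be correct if "$<$" is replaced by "$\le$". For every $K\ge3$ there is an infeasible QP on which, from a cold start, (9) first holds at iteration $K+1$. No correct rule that reads only $Q,q,A,b,\beta$ and the iterates declares this QP infeasible sooner.

*Proof:* Correctness is Lemma 1. On an infeasible QP, $d^k$ converges to the shortest vector $\lambda^\circ\neq0$ from $\{Ay=b\}$ to $\mathcal Y$, and $\lambda^\circ$ lies in the range of $R$. This is shown in [1], [2], and it is also the case $\eta=0$ of Lemma 6 below. Then $\lambda^k/k\to\lambda^\circ$, so the angle in (9) tends to zero.

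For (ii), use Lemma 3. By (8), the angle equals $\theta$ at $k=K$ on the feasible QP. On the infeasible QP it is smaller than $\theta$ exactly when $k>K$. Through iteration $K$, a rule of the stated kind receives the same input on both QPs. ∎

On the infeasible QP of Lemma 3 we have $\lambda^\circ=d$, and the iterates follow the limit sequence of [1, Theorem 1] from the second iteration on. Every such rule must nevertheless wait

$$K=\sqrt{\bar\chi^2-1}\ \frac{\|Z^T\lambda^k\|}{\|\lambda^\circ\|}$$

iterations. The feasible QP also shows that [1, Lemma 7] must be read with the differences $\Delta v^k$ constant for all large $k$, since any finite stretch of constant differences can occur on a feasible problem.

*Remark 1:* Any lower bound on $\theta(A)$ may be used in (9). If $A$ is totally unimodular, then $\bar\chi^2\le1+m(n-m)$, so tolerances of inverse polynomial size give exact conclusions. For general $A$, approximating the largest safe tolerance is NP-hard, because approximating $\bar\chi$ is NP-hard [15].

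## V. BEHAVIOR OF THE ALGORITHM NEAR INFEASIBILITY

To treat given data we need estimates that involve neither an optimal multiplier nor an error bound, since both can deteriorate exponentially with the MPC horizon. We assume a cold start and put

$$r_k^2=\|d^k\|^2+\|\Delta w^k\|^2,\qquad\Gamma=(1+\beta/\mu)r_1^2.$$

The first lemma is the residual monotonicity of He and Yuan [16], with the curvature term retained.

*Lemma 4:* The sequence $r_k$ is nonincreasing. Each of the sums of $\|\Delta y^k\|^2$, $\|\Delta w^{k-1}\|^2$ and $\|\Delta y^k-\Delta w^{k-1}\|^2$ over $k\ge2$ is at most $\Gamma$.

*Proof:* Let $g=\Delta d^k$ and $h=\Delta w^k-\Delta w^{k-1}$. Then $\Delta y^k=\Delta w^k-g$ and $g-h=\Delta w^{k-1}-\Delta y^k$. Since $A\Delta y^k=0$, (5) gives

$$\begin{aligned}\frac\mu\beta\|\Delta y^k\|^2&\le(\Delta w^k-g)^T(d^k-h)\le-g^Td^k-h^T\Delta w^k+g^Th\\&=\tfrac12\big(r_{k-1}^2-r_k^2-\|g-h\|^2\big).\end{aligned}$$

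This proves monotonicity. Summing over $k$ gives

$$\sum_{k\ge2}\Big(\frac{2\mu}\beta\|\Delta y^k\|^2+\|\Delta w^{k-1}-\Delta y^k\|^2\Big)\le r_1^2,$$

which bounds the first and third sums. By the Cauchy–Schwarz inequality, $\|\Delta w^{k-1}\|^2$ is at most $1+\beta/(2\mu)$ times the $k$th term. This bounds the second sum. ∎

*Lemma 5:* Let $A\bar y=b$, $\bar w\in\mathcal Y$ and $\bar d=\bar w-\bar y$. Let $B>0$ satisfy $B\ge(f(\bar y)-f(y^1))/\beta+2\Gamma$. Then, for every $K\ge1$,

$$\sum_{k=1}^K(d^k)^T(d^k-\bar d)+\frac\mu{4\beta}\|y^K-\bar y\|^2\le B. \tag{10}$$

*Proof:* We bound the Lagrangian value $\Phi^k=f(y^k)/\beta+(\lambda^k)^Td^k$ from both sides. Convexity and (4) give

$$\big(f(y^{k+1})-f(y^k)\big)/\beta\ge(\lambda^k-\Delta w^k)^T\Delta y^{k+1},\qquad(\lambda^k)^T\Delta w^{k+1}\ge0.$$

Therefore

$$\begin{aligned}\Phi^{k+1}-\Phi^k&=\frac{f(y^{k+1})-f(y^k)}\beta+\|d^{k+1}\|^2+(\lambda^k)^T(\Delta w^{k+1}-\Delta y^{k+1})\\&\ge\|d^{k+1}\|^2-(\Delta w^k)^T\Delta y^{k+1}.\end{aligned}$$

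Summing, and using $\lambda^1=d^1$ and Lemma 4, we obtain

$$\Phi^K\ge f(y^1)/\beta+\sum_{k=1}^K\|d^k\|^2-\Gamma. \tag{11}$$

For the upper bound, (4) gives $(\lambda^K)^T(\bar y-y^K)\ge(\lambda^K)^T(d^K-\bar d)$. By strong convexity on the affine set and Young's inequality,

$$\begin{aligned}f(\bar y)/\beta&\ge f(y^K)/\beta+(\lambda^K-\Delta w^K)^T(\bar y-y^K)+\frac\mu{2\beta}\|\bar y-y^K\|^2\\&\ge\Phi^K-(\lambda^K)^T\bar d+\frac\mu{4\beta}\|\bar y-y^K\|^2-\frac\beta\mu\|\Delta w^K\|^2.\end{aligned}$$

The last term is at most $\Gamma$ in absolute value, and $\lambda^K=\sum_{k\le K}d^k$. Combining this with (11) proves (10). ∎

A closest pair between $\{Ay=b\}$ and $\mathcal Y$ is characterized by $\bar d\perp\bar w\in\mathcal Y$ and $Z^T\bar d=0$. The next lemma shows that ADMM follows an approximate solution of these conditions for a long time, whether or not the QP is feasible.

*Lemma 6:* In Lemma 5, suppose also that $\bar d\perp\bar w\in\mathcal Y$ and $\|Z^T\bar d\|\le\eta$. Put $D=\sqrt{8\beta B/\mu}$. If $\eta KD\le B$, then

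$$\sum_{k=1}^K\|d^k-\bar d\|^2\le2B,$$

and for all $k\le K$,

$$\|\lambda^k-k\bar d\|\le\sqrt{2Bk},\qquad\bar d^Td^k\ge\|\bar d\|^2-\eta D.$$

*Proof:* The hypotheses give

$$\bar d^T(d^k-\bar d)=\bar d^T(w^k-\bar w)-\bar d^T(y^k-\bar y)\ge-\eta\|y^k-\bar y\|. \tag{12}$$

Let $E=\max_{k\le K}\|y^k-\bar y\|$. By (10) and (12), for every $j\le K$,

$$\sum_{k\le j}\|d^k-\bar d\|^2+\frac\mu{4\beta}\|y^j-\bar y\|^2\le B+\eta KE\le B(1+E/D).$$

At an index attaining $E$ this implies $2(E/D)^2\le1+E/D$, so $E\le D$. The first claim follows. The second follows from it by the Cauchy–Schwarz inequality, and the third follows from (12). ∎

## VI. FALSE ALARMS IN MPC APPLICATIONS

### A. The Control Problem

Let $(A_s,B_s)$ be stabilizable, and let $U$ be a bounded box with $0$ in its interior. Fix positive definite weights $Q_M,R_M,P_M$. Given $x_0$ and a horizon $N$, consider

$$\begin{aligned}\min\ &\ x_N^TP_Mx_N+\sum_{i=0}^{N-1}\big(x_i^TQ_Mx_i+u_i^TR_Mu_i\big)\\\text{s.t.}\ &\ x_{i+1}=A_sx_i+B_su_i,\quad u_i\in U.\end{aligned}\tag{13}$$

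This is (1) with $y=(u_0,x_1,\dots,u_{N-1},x_N)$ and $q=0$. It is feasible for every $x_0$ and $N$, so every alarm is false. The constants $\mu$ and $L$ can be chosen independently of $N$.

Suppose $A_s$ has an eigenvalue of modulus greater than one. Choose $V$ of full row rank with $VA_s=A_uV$, where $A_u$ carries exactly these eigenvalues. Put $W_i=A_u^{-i-1}VB_s$. There is $\rho<1$ such that $\|A_u^{-i}\|$ and $\|W_i\|$ are $O(\rho^i)$. By stabilizability, $G=\sum_{i\ge0}W_iW_i^T\succ0$. Every trajectory satisfies

$$Vx_0+\sum_{i<N}W_iu_i=A_u^{-N}Vx_N. \tag{14}$$

Define a compact convex set $\mathcal K$, a closed convex set $\mathcal X$ and a number $\delta$ by

$$\mathcal K=\Big\{\sum_{i\ge0}W_iu_i:u_i\in U\Big\},\qquad\mathcal X=\{x_0:-Vx_0\in\mathcal K\},\qquad\delta^2=\min_{z\in Vx_0+\mathcal K}z^TG^{-1}z.$$

The set $\mathcal X$ is the closed null controllable region of the unstable modes [17]. We have $\delta>0$ exactly when $x_0\notin\mathcal X$.

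### B. The Largest Safe Horizon

*Theorem 3:* Apply (3) to (13) from a cold start, with any fixed $\beta>0$. The constants below may depend on the plant, the weights, $U$, $x_0$ and $\beta$, but not on $N$ or $\epsilon$.

(i) Let $x_0\notin\mathcal X$ and $\epsilon_o<\delta/4$. Let $\epsilon_r,\epsilon_a,\epsilon_v\ge\epsilon$, where $0<\epsilon\le1/2$. There are $C,\nu,N_1$ and $\gamma>1$ such that, for $N\ge N_1$, condition (6a) holds at each of the first $\gamma^N$ iterations, and all but $CN^\nu/\epsilon^2$ of these iterations are alarms. In particular, there is $C'$ such that the algorithm ends with a confirmed false alarm whenever $N\ge C'\log(1/\epsilon)$.

(ii) Let $x_0$ be interior to $\mathcal X$, and let $A_s$ have no eigenvalue on the unit circle. There is $\epsilon_0>0$ such that, if $\epsilon_r,\epsilon_a\le\epsilon_0$, no confirmed alarm occurs at any horizon.

(iii) Let $A_s$ and $B_s$ be rational. There is $c>0$ such that, for small $\epsilon$ and $\epsilon_r,\epsilon_a\le\epsilon$, no confirmed alarm occurs when $N\le c\log(1/\epsilon)$.

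*Proof:* A stabilizing feedback gives trajectories from $x_0$ whose norm is bounded independently of $N$. Since $y^1$ minimizes $f(y)+\frac\beta2\|y\|^2$ over all trajectories, $\|y^1\|$ is bounded too. Because $0\in\mathcal Y$, we have $r_1\le\|y^1\|$. Thus $\Gamma=O(1)$. Also $f(y^1)\ge0$.

Consider claim (i). We first construct the pair required by Lemma 6. Let $z=Vx_0+\sum_iW_i\bar u_i$, with $\bar u_i\in U$, attain the minimum that defines $\delta$. Put $\xi=G^{-1}z$ and $\bar d_i=W_i^T\xi$. Then

$$\sum_{i\ge0}\|\bar d_i\|^2=\delta^2,\qquad Vx_0+\sum_{i\ge0}W_i(\bar u_i-\bar d_i)=0,\qquad\bar d_i\perp\bar u_i\in U. \tag{15}$$

The last relation is the optimality condition with respect to $\bar u_i$.

Let $\bar y$ be the trajectory of length $N$ with inputs $\bar u_i-\bar d_i$. Let $\bar w$ have the same states and the inputs $\bar u_i$. Then $\bar d=\bar w-\bar y$ has input components $\bar d_i$ and zero state components, and $\bar d\perp\bar w\in\mathcal Y$. For large $N$, the norm $\delta_N=\|\bar d\|$ lies in $[\delta/2,\delta]$.

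By (14) and (15), the states $\bar x_i$ of $\bar y$ satisfy

$$V\bar x_i=-\sum_{j\ge0}W_j(\bar u_{i+j}-\bar d_{i+j}),$$

which is bounded. The remaining modes have eigenvalues of modulus at most one and are driven by bounded inputs, so they grow at most polynomially. Hence $\|\bar y\|$ is bounded by a polynomial in $N$, and we may take $B=C_1N^\nu\ge\max(1,\Gamma)$ in Lemma 5.

A vector in the null space of $A$ is a trajectory starting from the origin. By (14), its inner product with $\bar d$ is $\xi^TA_u^{-N}Vx_N$. We may therefore take $\eta=C_2\rho^N$.

Lemma 6 now applies with $K=\lfloor B/(\eta D)\rfloor$. For a fixed $\gamma\in(1,1/\rho)$ and large $N$, we have $K>\gamma^N+1$ and $\eta D\le\delta_N^2/2$. The last estimate of Lemma 6 gives $\|d^k\|\ge\delta_N/2>\epsilon_o$ for all $k\le K$. This proves the assertion about (6a).

Let $\tau=\epsilon/4$. Call an index $k$ with $2\le k<K$ *good* if $k\ge2B/(\tau\delta_N)^2$ and

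$$\max\big(\|d^k-\bar d\|,\ \|\Delta y^k\|,\ \beta\|\Delta w^k\|,\ \|\Delta y^{k+1}-\Delta w^k\|\big)\le\tau\delta_N.$$

By Lemmas 4 and 6, only $O(B/\epsilon^2)$ indices are not good. At a good index, Lemma 6 also gives $\|\lambda^j-j\bar d\|\le j\tau\delta_N$ for $j=k,k+1$. The remaining conditions follow.

- The left side of (6b) is at most $\tau\delta_N\le2\tau\|d^k\|$, so (6b) holds.
- Both $d^k$ and $\lambda^k$ make an angle of at most $\arcsin\tau$ with $\bar d$. Hence $\cos\angle(\lambda^k,d^k)\ge1-2\tau^2\ge1-\epsilon$, and (6c) holds.
- Since $0\in\mathcal Y$, (4) gives $(\lambda^{k+1})^Tw^{k+1}\le0$. Hence $\|v^k\|\ge\|\lambda^{k+1}\|\ge\delta_N$, and (6d) holds.

Every good index is thus an alarm. If $N\ge C'\log(1/\epsilon)$ with $C'$ large, fewer than a third of the first $\gamma^N$ indices are not good. Two consecutive indices are then good, and (i) is proved.

Consider claim (ii). The point $-Vx_0/\vartheta$ is interior to $\mathcal K$ for some $\vartheta\in(0,1)$. The finite sums $\sum_{i<t}W_iu_i$, with $t\ge1$ and $u_i\in U$, form a convex set that is dense in $\mathcal K$ and so contains its interior. By (14), finitely many inputs in $\vartheta U$ therefore achieve $Vx_t=0$. Under zero input the state then decays geometrically.

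Truncating this trajectory gives a feasible $\bar y$ with $f(\bar y)=O(1)$. A ball around $\bar y$, of a radius $\varrho>0$ independent of $N$, lies in $\mathcal Y$. Lemma 5 with $\bar d=0$ gives $\|y^k-\bar y\|\le E$ for all $k$, with $E$ independent of $N$.

Suppose there is a confirmed alarm with $\alpha+\varphi<\pi/2$. Then $(\lambda^k)^Td^k\ge0$, and Lemma 2 gives $\|Z^T\lambda^k\|\le\|\lambda^k\|\sin(\alpha+\varphi)$. By (4),

$$\varrho\|\lambda^k\|\le(\lambda^k)^T(\bar y-w^k)\le(\lambda^k)^T(\bar y-y^k)\le E\|\lambda^k\|\sin(\alpha+\varphi).$$

This is impossible once $\epsilon_r$ and $\epsilon_a$ are below a constant.

Consider claim (iii). After clearing denominators, $A$ is an integer matrix with $O(N)$ rows, whose norms are bounded independently of $N$. The entries of $A_J^{-1}A$ are ratios of its minors, so Hadamard's inequality gives $\bar\chi(A)\le C_3^N$. Since $\alpha+\varphi=O(\sqrt\epsilon)$, Theorem 1(i) applies for $N\le c\log(1/\epsilon)$. ∎

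Apart from the boundary of $\mathcal X$, and for plants without eigenvalues on the unit circle, the theorem identifies what the test measures on (13). With small fixed tolerances and long horizons, it detects that the state cannot be stabilized, although the QP is feasible.

*Remark 2:* The same QPs defeat an approximate Farkas test of the type used in [4]. For the present splitting, such a test reads

$$\|Z^Td^k\|\le\epsilon\|d^k\|,\qquad H(d^k)\ge\epsilon\|d^k\|,\qquad H(d):=\inf_{w\in\mathcal Y}d^T(w-A^+b).$$

Take the setting of Theorem 3(i) with $\epsilon\le\delta/8$. The state components of $d^k$ vanish, and $H$ is $O(\sqrt N)$-Lipschitz on such vectors. Moreover $H(\bar d)\ge\delta_N^2-\eta\|\bar y\|$ and $\|Z^T\bar d\|\le\eta$. For $N$ above a multiple of $\log(1/\epsilon)$, both inequalities of the test therefore hold whenever $\|d^k-\bar d\|\le\epsilon/(C_4\sqrt N)$, with $C_4$ a large constant. By Lemma 6, this excludes only $O(NB/\epsilon^2)$ of the first $\gamma^N$ iterations.

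*Example 2:* For the scalar plant $x_{i+1}=ax_i+u_i$ with $a\ne0$, the bases $\{x_1,\dots,x_N\}$ and $\{u_0,x_1,\dots,x_{N-1}\}$ give

$$\bar\chi(A)\ge\max(|a|,1/|a|)^{N-1}.$$

The tolerance $\epsilon_a=10^{-3}$ corresponds to $1/\sin\alpha\approx22.4$. For $a=2$, and also for the stable plant $a=1/2$, it lies above the threshold from $N=6$ on. Theorem 1(ii) then gives false alarms for suitable $q$, $b$ and bounds.

## VII. CONCLUSION

We have determined how far the infeasibility test of [1] can be strengthened. With one confirmation, or with a projected residual, it becomes an exact proof of infeasibility at a tolerance that depends on the equality matrix and, in the first case, on an explicit margin. The angle $\arcsin(1/\bar\chi(A))$ cannot be increased for any Hessian or step size. In the worst case, a correct rule can stop sooner only by reading the bounds themselves. For input-constrained MPC of exponentially unstable plants, no positive tolerances are safe for all states and horizons. For rational plants and states outside the closed null controllable region, the largest safe horizon has order $\log(1/\epsilon)$. The constant in this order, and the behavior on the boundary of the region, remain open.
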